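\documentclass[11pt,a4paper]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[english]{babel}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\limdist}{\stackrel{d}{\rightarrow}}

\title{An elementary proof of the heavy-traffic delay limit\\ for intersections with exhaustive traffic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a signalised intersection at which groups of traffic flows take turns, each group keeping its green light until all of its queues are empty. Boon, Adan, Winands and Down obtained the Heavy Traffic (HT) limit of the steady-state delay from conjectures on polling systems. We prove this limit without those conjectures, and without diffusion limits, from one balance equation and the law of large numbers. The proof covers any number $M\geq2$ of groups, each with a single most heavily loaded flow, and renewal arrivals with unbounded, spread-out interarrival times. All input variables are assumed to have finite variance, and the mean total all-red time is assumed positive.
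\end{abstract}

\section{Introduction}

At a vehicle-actuated intersection with exhaustive control, several compatible flows of traffic share a green light, and the light changes only when all of their queues have gone. Delays under this rule are hard to compute, which makes their behaviour close to saturation particularly valuable. Boon, Adan, Winands and Down \cite[Theorem 3.4]{bawd} identify this behaviour: in the Heavy Traffic (HT) limit, the scaled steady-state delay is either zero or the product of a uniform and an independent Gamma random variable. Their derivation retains only the busiest flow of each group, which leaves an ordinary polling system. It then applies the conjectures of Olsen and Van der Mei \cite{om05} to that system.

These conjectures go back to Coffman, Puhalskii and Reiman \cite{cpr95,cpr98}, who prove for two queues that the total workload tends to a diffusion, of Bessel type when there are switch-over times, and that the individual queues obey an averaging principle. Jennings \cite{jennings} establishes averaging principles for any number of queues without switch-over times. These are limits of processes, and a statement about the steady state requires an interchange of limits in addition. Van der Mei \cite{mei99} and Olsen and Van der Mei \cite{om03} obtain the steady-state limit for Poisson arrivals, while Van der Mei and Winands \cite{mw08} treat mean delays for renewal arrivals and gated service. In later work \cite{bmw} the distributional limit for renewal arrivals, with finite second moments, is still stated as a conjecture. None of these polling models serves several queues at once, and we know of no complete proof of the theorem in \cite{bawd}.

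The aim of this paper is to give a direct one. We work in the model of \cite{bawd}, with finite variances and with the regularity condition on interarrival times from its Appendix~A. The proof has two ingredients. Firstly, in steady state a function of the workload has zero mean drift. This gives an identity in which the only unknown quantity is the frequency of the all-red periods. Secondly, the law of large numbers shows that this frequency is inversely proportional to the workload. Together they give a first-order differential equation for the Laplace transform of the limit. No diffusion process, averaging principle on the diffusion time scale, interchange of limits or branching structure is needed. One further lemma shows that the less busy flows may indeed be ignored. It is vacuous if each group has one flow, so Section~\ref{ht} by itself proves the delay limit conjectured in \cite{om05} for cyclic exhaustive polling, under the same assumptions.

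Several ideas are borrowed. Taking HT limits in the stationary balance equation, with residual times inside the test function, is the approach of Miyazawa \cite{miyazawa} and of Braverman, Dai and Miyazawa \cite{bdm}. The fluid cycle and its delay distribution are those of \cite{bawd,om05}, and the averaging recursion by which we reach that cycle is closely related to the stochastic matrices in \cite{jennings}. Viewing a heavily loaded system through windows of fluid length follows Bramson \cite{bramson}. In the appendix we adapt the second-moment argument by which certain stopping times are shown to have infinite mean in \cite{bf,crt}.

Section~\ref{model} describes the model. Section~\ref{ht} treats first the fluid model and then the intersection itself, ending with the main theorem. Section~\ref{concl} concludes, and the appendix proves the lemma on the less busy flows.

\section{Model description and notation}\label{model}

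Finitely many flows are divided into $M\geq2$ groups. Vehicles of flow $i$ arrive one at a time, with interarrival times distributed as $\hat A_i/\rho$, and have departure headways (service times) distributed as $B_i$. The relative loads $\hat\rho_i=\E[B_i]/\E[\hat A_i]>0$ add up to one. Flow $j$ of group $g$ is denoted by $\{g,j\}$. As in \cite{bawd}, $\hat\rho_{g,1}>\hat\rho_{g,j}$ for $j>1$, flow $\{g,1\}$ is called \emph{dominant}, and $L=\sum_g\hat\rho_{g,1}$. The HT limit is $\rho\uparrow1/L$.

The groups receive a green light in cyclic order. The flows of the green group discharge in parallel, each in order of arrival, and the delay of a queued vehicle includes its own headway. A flow that is empty during a green period stays empty for the rest of that period. Its vehicles then cross with delay zero, and we call them \emph{free}. The green period of group $g$ ends when all of its flows are empty, and is followed by an all-red time distributed as $R_g$. An arrival that coincides with another event is handled first. We write $r_g=\E[R_g]$ and $r=\sum_gr_g$, and make the following assumptions.
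\begin{enumerate}
\item[(A1)] Interarrival times, headways and all-red times form independent i.i.d.\ sequences with finite variances, and $r>0$.
\item[(A2)] The interarrival times have unbounded support and are spread out, meaning that some convolution power has an absolutely continuous component (as in \cite[Appendix A]{bawd}).
\end{enumerate}
Like \cite{bawd}, we study the intersection in steady state, with $L\rho<1$. Thus the system and its input are jointly stationary on the whole time axis, and the system does not anticipate the future. Specifically, we reveal the headway of a vehicle (free or not) and the next interarrival time of its flow when it arrives, and we reveal an all-red time when it starts. Each is independent of the history up to then. We use neither uniqueness of the steady state nor finiteness of its moments.

It is convenient to make the arrivals independent of $\rho$. Put $1+\eps=1/(L\rho)$ and take $1+\eps$ as the new unit of time. Flow $i$ then has interarrival times $A_i=L\hat A_i$, arrival rate $\lambda_i=1/\E[A_i]$ and load $u_i=\hat\rho_i/L$. A vehicle brings an amount of work $B_i$, work is discharged at speed $1+\eps$, and an all-red period lasts $R_g/(1+\eps)$. Multiplying a new duration by $\eps$ gives $1-L\rho$ times the old duration. By the \emph{input} we mean the arrival epochs and the amounts of work. \emph{Its law does not depend on $\eps$.}

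A single subscript $g$ refers to the dominant flow $\{g,1\}$, so that $\sum_gu_g=1$. The variable $\xi_g=B_g-u_gA_g$ has mean zero. The constants in the limit are
\[
\delta=\sum_{g<g'}u_gu_{g'}=\frac12\sum_gu_g(1-u_g),\qquad
\sigma^2=\sum_g\lambda_g\E[\xi_g^2]=\sum_g\frac{\Var[B_{g,1}]+\hat\rho_{g,1}^2\Var[\hat A_{g,1}]}{L\,\E[\hat A_{g,1}]},
\]
both positive, and $\alpha=1+2r\delta/\sigma^2$.

Let $N_i(t)$ count the arrivals of flow $i$ in $(0,t]$, let $a_i(t)$ be the time from $t$ until its next arrival, and let $X_i(s,t]$ be the work offered to it in $(s,t]$, free vehicles included. Put $X=\sum_gX_g$. Denote by $V(t)$ the work present in the dominant flows, by $F(s,t]$ the work of the free dominant vehicles, and by $J(s,t]$ the time during which no dominant flow discharges. Then
\begin{equation}\label{V}
V(t)-V(s)=X(s,t]-F(s,t]-(1+\eps)\big(t-s-J(s,t]\big).
\end{equation}
For the corrected workload $Y(t)=V(t)-\sum_gu_ga_g(t)$ this becomes
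\begin{equation}\label{Y}
Y(t)-Y(s)=S(s,t]-\eps(t-s)+(1+\eps)J(s,t]-F(s,t],
\end{equation}
where $S(s,t]$ is the sum of the copies of $\xi_g$ revealed at the dominant arrivals in $(s,t]$.

An \emph{overrun} is the part $[e,e')$ of a green period in which the dominant flow is already empty and another flow of the group is not. So $J$ consists of all-red periods and overruns, and a dominant vehicle is free precisely if an overrun is in progress just before it arrives. Finally, $e_1\leq e_2\leq\cdots$ are the ends of the green periods after time $e_0=0$, the group that turns red at $e_n$ is $g(n)$, and $\|\cdot\|$ is the supremum norm.

\section{Heavy traffic}\label{ht}

We begin with a fluid model of the dominant flows, without all-red periods or overruns. Flow $g$ starts with work $v_g\geq0$, receives work at rate $u_g$, and is drained at rate one in its turn. The total work $z=\sum_gv_g$ is therefore constant. With $p_n=u_{g(n)}$ and $x_0=0$, the green periods end at the times $x_n$ given by
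\begin{equation}\label{x}
x_n-x_{n-1}=\begin{cases}v_{g(n)}+p_nx_n,&1\leq n\leq M,\\ p_n(x_n-x_{n-M}),&n>M.\end{cases}
\end{equation}
For any flow $i$ of group $g$, define the fluid delay at time $t$ by
\begin{equation}\label{w}
w_i(t)=\big(x_{n-1}+u_i(t-x_{n-M})-t\big)^+,\qquad x_{n-M}<t\leq x_n,\quad g(n)=g,\quad n>M,
\end{equation}
and by $w_i(t)=0$ for earlier $t$. Put $q_i=(1-u_g)/(1-u_i)$.

\begin{lemma}\label{fluid}
If $z>0$, then $x_n-x_{n-M}\to z/\delta$. Moreover, for bounded continuous $\varphi$, as $T\to\infty$,
\begin{align}
\frac1T\sum_{n\geq1:\,x_n\leq T}r_{g(n)}&\to\frac{r\delta}{z},\label{count}\\
\frac1T\int_0^T\varphi(w_i(t))\dd t&\to(1-q_i)\varphi(0)+q_i\int_0^1\varphi\big(y(1-u_g)z/\delta\big)\dd y.\label{avg}
\end{align}
\end{lemma}

\begin{proof}
Let $c_n=x_n-x_{n-M}$. For $n\geq2M$, adding $M$ green periods gives
\[
(1-p_n)c_n=\sum_{k=1}^{M-1}p_{n-k}c_{n-k}.
\]
So $c_n$ is a weighted average of its $M-1$ predecessors, with weights at least $u=\min_gu_g$. Take a block of $M-1$ consecutive terms. Each term of the next block is an average of numbers in the range of the first block, with weight at least $u$ on the last term of the first block. The ranges of successive blocks are therefore nested and shrink by at least the factor $1-u$, and $c_n$ has a limit $c$. The total work at time $x_n$ is
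\[
z=\sum_{k=1}^{M-1}p_{n-k}(x_n-x_{n-k})=\sum_{0\leq l<k<M}p_{n-k}\,p_{n-l}\,c_{n-l}\to\delta c.
\]
Hence $c=z/\delta$, and \eqref{count} follows. During the cycle in \eqref{w}, the delay falls from $(1-u_g)c_n$ to zero at rate $1-u_i$, which takes time $q_ic_n$, and then stays zero. This gives \eqref{avg}.
\end{proof}

\paragraph{Original model.} We return to the intersection and let $\eps\downarrow0$. The non-dominant flows affect $V$ only through overruns, and the next lemma says that this effect vanishes.

\begin{lemma}\label{overrun}
With the sum taken over the arrival epochs $t\in(0,1]$ of free dominant vehicles,
\[
\E\big[1+|Y(0)|;\ \text{overrun at time }0\big]\to0,\qquad \E\sum_t\big(1+|Y(t-)|\big)\to0.
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

An integrable increment of a stationary process has mean zero: truncate the process at $\pm b$ and let $b\to\infty$. Applied to \eqref{Y}, this gives $(1+\eps)\E J(0,1]=\eps+\E F(0,1]$. Whether a vehicle is free is decided before its headway is revealed, so $\E F(0,1]\to0$ by Lemma~\ref{overrun}. If $\nu$ is the mean number of cycles per unit of time, the all-red periods contribute $\nu r/(1+\eps)$ to $\E J(0,1]$. Therefore
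\begin{equation}\label{small}
\E F(0,1]\to0,\qquad \E J(0,1]\to0,\qquad \nu\to0.
\end{equation}
The same principle, applied to a function of $Y$, gives the balance equation.

\begin{lemma}\label{balance}
Let $h\in C^2(\mathbb R)$, with $h,h',h''$ bounded and $h(0)=0$. For $T>0$ put
\[
G_T=\frac1T\sum_{n\geq1:\,\eps e_n\leq T}r_{g(n)}\,h(\eps V(e_n)).
\]
Then
\begin{gather}
|G_T|\leq\frac rT\big(\|h\|+\|h'\|\,\eps X(0,T/\eps]\big),\label{dom}\\
\E[h(\eps V(0))]-\frac{\sigma^2}{2}\E[h'(\eps V(0))]=\E[G_T]+o(1).\label{bal}
\end{gather}
\end{lemma}

\begin{proof}
We use $|h(y)|\leq\|h'\||y|$ throughout. Every flow is emptied once per cycle, so $V(e_n)\leq X(e_{n-M},e_n]$ for $n>M$. Summing over the green periods of each group gives \eqref{dom}.

Let $f'=h$. The increment $f(\eps Y(1))-f(\eps Y(0))$ has mean zero. Expanding it by \eqref{Y} and dividing by $\eps^2$, we get
\begin{equation}\label{bar}
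\begin{split}
\E[h(\eps Y(0))]={}&\frac{1+\eps}{\eps}\,\E\big[h(\eps Y(0));\ \text{all-red or overrun at time }0\big]\\
&+\frac1{\eps^2}\,\E\sum_t\big(f(\eps Y(t))-f(\eps Y(t-))\big),
\end{split}
\end{equation}
where $t$ runs through the dominant arrivals in $(0,1]$. Since $\E[a_g(0)]=\lambda_g\E[A_g^2]/2<\infty$, the left-hand side is $\E[h(\eps V(0))]+o(1)$.

\emph{The first term on the right is $\E[G_T]+o(1)$.} Overruns contribute $o(1)$ by Lemma~\ref{overrun}. If time $0$ lies in an all-red period that began at time $e$, then $|Y(0)-V(e)|\leq\sum_ga_g(0)+X(e,0]$. Replacing $Y(0)$ by $V(e)$ therefore changes the term by at most a constant times
\[
\E\Big[\sum_ga_g(0);\ \text{all-red at time }0\Big]+\nu\sum_g\E\int_0^{R_g}(1+t)\dd t,
\]
because $X(e,e+t]$ has conditional mean $O(1+t)$ given the history at the start $e$ of an all-red period and the length of that period. This bound vanishes by \eqref{small}. An all-red period has mean length $r_g/(1+\eps)$ and is independent of the work at its start. So, by stationarity, the term equals $\eps^{-1}\E\sum_{0<e_n\leq1}r_{g(n)}h(\eps V(e_n))=\E[G_T]$ after the replacement.

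\emph{The second term is $\frac12\sigma^2\E[h'(\eps V(0))]+o(1)$.} At an arrival of flow $g$, the jump $\chi$ of $Y$ is a fresh copy of $\xi_g$, or of $-u_gA_g$ if the vehicle is free. With $y=\eps Y(t-)$, Taylor's formula gives
\[
\frac{f(y+\eps\chi)-f(y)}{\eps^2}=\frac{\chi h(y)}{\eps}+\frac{\chi^2h'(y)}2+O\big(\chi^2\min(1,\eps|\chi|)\big).
\]
By dominated convergence, the conditional mean given the past is $\frac12\E[\xi_g^2]h'(y)+o(1)$, uniformly in $y$, plus $O(1+|Y(t-)|)$ if the vehicle is free. Lemma~\ref{overrun} disposes of this last error. It remains to evaluate $\E\sum_th'(\eps Y(t-))$, summed over the arrivals of flow $g$ in $(0,1]$. By stationarity we may sum over $(0,k]$ instead and divide by $k$. For fixed $k$ we have $\eps\sup_{0<t\leq k}|Y(t-)-V(0)|\to0$ in probability, so the result is
\[
\E\big[k^{-1}N_g(k)\,h'(\eps V(0))\big]+o(1).
\]
As $N_g(k)/k\to\lambda_g$ in mean and $k$ is arbitrary, this is $\lambda_g\E[h'(\eps V(0))]+o(1)$. Summing over $g$ completes the proof.
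\end{proof}

Take any sequence $\eps\downarrow0$. By compactness it has a subsequence along which the group $g(1)$ and $\eps$ times the vector of dominant workloads at time $0$ converge jointly in distribution, the latter to some $(v_1,\dots,v_M)\in[0,\infty]^M$. Put $Z=\sum_gv_g$. We work along this subsequence. That is sufficient, because the limits found in Lemma~\ref{gamma} and Theorem~\ref{main} do not depend on it.

\begin{lemma}\label{conv}
Almost surely $0<Z<\infty$. The systems can be constructed on one probability space in such a way that, almost surely, $\eps e_n\to x_n$ and $\eps V(e_n)\to Z$ for every $n$, with $x_n$ as in \eqref{x}.
\end{lemma}

\begin{proof}
Take $h(y)=\tanh(y/b)$, with $h(\infty)=1$ and $h'(\infty)=0$. Then $G_T\geq0$, and $\E[G_T]\leq r/T+r/b$ by \eqref{dom}. Since $T$ is arbitrary, \eqref{bal} yields
\[
0\leq\E[h(Z)]-\frac{\sigma^2}2\E[h'(Z)]\leq\frac rb.
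\]
Here $0\leq h'\leq h'(0)=1/b$. The left inequality gives $\P(Z=0)\leq2b/\sigma^2$, and the right one gives $\P(Z=\infty)\leq(r+\sigma^2/2)/b$. As $b>0$ is arbitrary, both probabilities are zero.

By the law of large numbers and \eqref{small},
\begin{equation}\label{lln}
\eps N_i(t/\eps)\to\lambda_it,\qquad \eps X_i(0,t/\eps]\to u_it,\qquad \eps J(0,t/\eps]\to0,\qquad \eps F(0,t/\eps]\to0
\end{equation}
in mean, and hence, by monotonicity, locally uniformly in probability. By Skorokhod's representation theorem we may assume that these limits and that of the initial state hold almost surely. Then \eqref{V} gives $\eps V(t/\eps)\to Z$ locally uniformly.

Suppose that $\eps e_k\to x_k$ for $k<n$. Between $e_{n-1}$ and $e_n$, dominant flow $g(n)$ discharges except during the time counted by $J$. By \eqref{lln} and \eqref{x}, $\eps$ times its work at a time $t/\eps$ in this interval is $(1-p_n)(x_n-t)+o(1)$, uniformly for bounded $t$. This work is nonnegative and vanishes at $e_n$. Hence $\eps e_n\to x_n$, and the lemma follows by induction.
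\end{proof}

\begin{lemma}\label{gamma}
$Z$ has a Gamma distribution with shape $\alpha$ and rate $2/\sigma^2$.
\end{lemma}

\begin{proof}
Let $T$ be such that $\P(x_n=T)=0$ for all $n$, which excludes only countably many values. By Lemma~\ref{conv}, $G_T\to h(Z)\,T^{-1}\sum_{n\geq1:\,x_n\leq T}r_{g(n)}$. The means converge as well, since the bound in \eqref{dom} converges in mean. The limit is bounded by $r(\|h\|/T+\|h'\|)$, so we can let $T\to\infty$ and use \eqref{count}. Then \eqref{bal} becomes
\[
\E[h(Z)]-\frac{\sigma^2}2\E[h'(Z)]=r\delta\,\E\big[h(Z)/Z\big].
\]
For $s>0$, choose $h$ with $h(y)=y\ee^{-sy}$ on $[0,\infty)$. In terms of $\psi(s)=\E[\ee^{-sZ}]$ we obtain
\[
-(1+s\sigma^2/2)\,\psi'(s)=(r\delta+\sigma^2/2)\,\psi(s).
\]
Since $\psi(0+)=1$, it follows that $\psi(s)=(1+s\sigma^2/2)^{-\alpha}$.
\end{proof}

We can now prove Theorem 3.4 of \cite{bawd}. In the original unit of time, let $W_{g,j}$ be the steady-state delay in flow $\{g,j\}$, and let $\bm I_g$ be the length-biased red time of group $g$.

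\begin{theorem}\label{main}
Consider the steady-state model of Section~\ref{model}, under (A1) and (A2). Let $\Gamma_I$ have a Gamma distribution with shape $\alpha=1+2r\delta/\sigma^2$ and rate $2\delta/\big(\sigma^2(1-\hat\rho_{g,1}/L)\big)$, and let $U$ be uniform on $[0,1]$ and independent of $\Gamma_I$. As $\rho\uparrow1/L$, we have $(1-L\rho)\bm I_g\limdist\Gamma_I$ and
\[
(1-L\rho)W_{g,j}\limdist
\begin{cases}
0&\text{with probability }\dfrac{\hat\rho_{g,1}-\hat\rho_{g,j}}{L-\hat\rho_{g,j}},\\[2.5ex]
U\times\Gamma_I&\text{with probability }\dfrac{1-\hat\rho_{g,1}/L}{1-\hat\rho_{g,j}/L}.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $i=\{g,j\}$, let $\varphi$ be bounded and continuous, and let $D_k$ be the delay, in the new unit, of the $k$th vehicle of flow $i$ after time $0$. The steady-state delay is that of a typical vehicle, so for every $T>0$,
\begin{equation}\label{palm}
\E\big[\varphi\big((1-L\rho)W_i\big)\big]=\E\Big[\frac{\eps}{\lambda_iT}\sum_{k=1}^{N_i(T/\eps)}\varphi(\eps D_k)\Big].
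\end{equation}
Take $n>M$ with $g(n)=g$, and let $b_n$ be the start of the green period that ends at $e_n$. The all-red period $[e_{n-1},b_n)$ is counted by $J$, so $\eps b_n\to x_{n-1}$. A vehicle arriving at time $t\in(e_{n-M},e_n]$ has delay
\[
d(t)=b_n+\frac{X_i(e_{n-M},t]}{1+\eps}-t
\]
if it arrives before $d$ first reaches zero, and has delay zero otherwise. By Lemma~\ref{conv} and \eqref{lln}, $\eps d(t/\eps)$ converges uniformly to the decreasing affine function inside the brackets in \eqref{w}. The scaled delays thus converge uniformly to its positive part. This covers all vehicles arriving after $e_M$. Since the scaled counting process converges to $\lambda_it$, also in mean, \eqref{palm} gives
\[
\limsup_{\eps\downarrow0}\Big|\E\big[\varphi\big((1-L\rho)W_i\big)\big]-\E\Big[\frac1T\int_0^T\varphi(w_i(t))\dd t\Big]\Big|\leq2\|\varphi\|\,\E[\min(1,x_M/T)].
\]
Let $T\to\infty$ and apply \eqref{avg}. The limit law is that of $U(1-u_g)Z/\delta$ with probability $q_i$, and zero otherwise. By Lemma~\ref{gamma}, $(1-u_g)Z/\delta$ is distributed as $\Gamma_I$.

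Finally, $\bm I_g$ is the length of the red period of group $g$ that covers time $0$, given that there is one. We again average over $[0,T/\eps]$. In the fluid model the red periods have lengths $(1-u_g)c_n\to(1-u_g)Z/\delta$ and fill a fraction $1-u_g$ of every cycle. Letting $\eps\downarrow0$ and then $T\to\infty$ gives
\[
\P(g\text{ is red})\,\E\big[\varphi\big((1-L\rho)\bm I_g\big)\big]\to(1-u_g)\E[\varphi(\Gamma_I)].
\]
Dividing by the case $\varphi=1$ completes the proof.
\end{proof}

\begin{remark}
Lemma~\ref{overrun} does not follow from the ordering of the loads alone. Take two groups of two flows, with $R_g=1/2$, dominant headways of mean $5$, and other headways equal to $3$. Violating (A2), let flows $\{1,2\}$, $\{1,1\}$, $\{2,2\}$ and $\{2,1\}$ have arrivals at times $0$, $2$, $5$ and $7$ modulo $10$, in the new unit. If the intersection is empty just before time $0$, then for all small $\eps$ every dominant vehicle arrives during an overrun and is never delayed.
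\end{remark}

\begin{remark}
For flow $i$ of group $g$, the limit law has mean
\[
\frac{(1-u_g)^2}{1-u_i}\Big(\frac r2+\frac{\sigma^2}{4\delta}\Big).
\]
Corollary 3.5 in the arXiv version of \cite{bawd} omits the factor $4$, as well as the factor $1/L$ in $\sigma^2$. The numerical limit $3.5$ that is reported there for Scenario V agrees with the expression above.
\end{remark}

\section{Conclusions and topics for future research}\label{concl}

Under (A1) and (A2), the HT limit of the steady-state delay follows from one balance equation and a fluid model. The balance equation keeps the scaled workload away from zero and infinity, and determines its law once the fluid model has supplied the cycle length. We have proved convergence in distribution only. Convergence of the mean delay would require uniform integrability in addition. It would also be interesting to treat all-red times with infinite variance, and groups in which two flows share the highest load, where our bound on the overruns breaks down.

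\appendix
\section{Proof of Lemma~\ref{overrun}}\label{app}

We assume that there is a non-dominant flow, as otherwise there are no overruns. We show first that the workload is small during an overrun, and then that overruns are rare. Besides Wald's identity and Doob's inequality, we use three classical facts (see, e.g., \cite{asmussen}).
\begin{enumerate}
\item[(F1)] In a stable $GI/G/1$ queue whose service times have finite variance, the stationary waiting time has finite mean \cite{kw}.
\item[(F2)] For a random walk from $0$ whose steps have negative mean, the first entrance into $(-\infty,0]$ after time $0$ has finite mean.
\item[(F3)] A stationary renewal process with spread-out interarrival times and i.i.d.\ marks is mixing. Hence so is the input, which is a product of such processes.
\end{enumerate}

\subsection{The workload during an overrun}

Fix $0<\eta<\min_gu_g$ such that $3\eta\leq u_g-u_i$ whenever $i$ is a non-dominant flow of group $g$. Then $u_g+\eta\leq1$ and $M\eta\leq1$. Number the vehicles of flow $i$ so that vehicle $1$ is the first after time $0$. Let $B_{i,k}$ be the work of vehicle $k$, and $A_{i,k}$ the time between vehicles $k$ and $k+1$. We attach auxiliary stable $GI/G/1$ queues to the flows, with service times $s_k$ and interarrival times $y_k$ given by
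\begin{align*}
(s_k,y_k)&=\big(B_{i,k},\,(u_i+\eta)A_{i,k-1}\big)&&\text{for every flow }i,\\
(s_k,y_k)&=\big(A_{g,k},\,B_{g,k}/(u_g-\eta)\big)&&\text{for every dominant flow }g.
\end{align*}
The sojourn time of customer $k$ in such a queue is
\[
z_k=\sup_{l\leq k}\,(s_l+\dots+s_k-y_{l+1}-\dots-y_k)=s_k+(z_{k-1}-y_k)^+.
\]
Let $\Delta(t)$ be the sum over all these queues of $z_k$, where $k$ is the last vehicle of the corresponding flow to arrive up to time $t$. It depends on the input only. Directly from the supremum, for $s\leq t$,
\begin{equation}\label{dev}
X_i(s,t]\leq(u_i+\eta)(t-s)+\Delta(t),\qquad X_g(s,t]\geq(u_g-\eta)(t-s)-\Delta(t).
\end{equation}
Also $a_g(t)\leq\Delta(t)$, so that $-\Delta(t)\leq Y(t)\leq V(t)$.

Write $\Delta^*(t)=\sup_{0\leq s\leq t}\Delta(s)$, and let $\E_0$ and $\P_0$ denote conditioning on the input revealed up to time $0$. For a stopping time $\tau\geq0$ of the input, Wald's identity applied to $A_{i,k}$ and to $\min(A_{i,k},1)$ gives
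\begin{equation}\label{wald}
\lambda_i\big(\E_0[\tau]-a_i(0)\big)\leq\E_0[N_i(\tau)]\leq\frac{\E_0[\tau]+1}{\E[\min(A_i,1)]}.
\end{equation}

\begin{lemma}\label{input}
\begin{enumerate}
\item[(i)] $\Delta(0)$ is integrable, and so is the sum of $\Delta(t-)$ over the arrivals in $(0,1]$.
\item[(ii)] If an overrun is in progress at time $t$, then $|Y(t)|\leq C_0\Delta(t)$, where $C_0=M+6/\eta$.
\item[(iii)] For all $K,\gamma>0$ there is a $K'$ such that $\E_0[\Delta^*(\tau)^2]\leq K'+\gamma\E_0[\tau]$ on $\{\Delta(0)\leq K\}$, for every stopping time $\tau\geq0$ of the input.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The waiting time $z_0-s_0$ does not involve the length-biased interval $A_{i,0}$ that covers time $0$, and has finite mean by (F1). The mean of $s_0$ is finite by (A1). Just before a typical arrival of flow $i$, the terms of $\Delta$ belonging to flow $i$ are stationary sojourn times. The other terms are independent of flow $i$ and are distributed as at time $0$. All have finite mean.

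(ii) Let $g$ be the green group. Let $s$ be the end of its previous green period, $b$ the start of the present one, and $e$ the start of the overrun. Then $X_g(s,e]=(1+\eps)(e-b)$. Some non-dominant flow $i$ of the group has discharged throughout $[b,t]$, so
\[
X_i(s,t]\geq(1+\eps)(t-b)\geq X_g(s,e]+t-e\geq X_g(s,t]-\Delta(t).
\]
By \eqref{dev} this forces $\eta(t-s)\leq3\Delta(t)$. Every flow has been empty at some time in $[s,t]$. Hence $V(t)\leq X(s,t]\leq2(t-s)+M\Delta(t)\leq C_0\Delta(t)$.

(iii) Consider an auxiliary queue of flow $i$. For $l\geq1$, let $m_l$ be the largest sojourn time in the busy period that customer $l$ would start if it found the queue empty. The number $\kappa$ of customers in that period has finite mean, by (F2) for the walk with steps $s_k-y_{k+1}$, $k\geq l$. Each of their sojourn times is a service time plus a value of this walk, and centring the steps only raises the walk. Wald's identity and Doob's inequality therefore give
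\[
\E[m_l^2]\leq2\E[\kappa]\big(\E[s_1^2]+4\Var[s_1-y_2]\big)<\infty.
\]
Comparison with the queue started empty at customer $1$ shows that $z_k\leq z_0+\max_{1\leq l\leq k}m_l$. The event $\{l\leq N_i(\tau)\}$ is decided before anything on which $m_l$ depends is revealed. So for every $b>0$,
\[
\E_0\Big[\max_{0\leq k\leq N_i(\tau)}z_k^2\Big]\leq2K^2+2b^2+2\E_0[N_i(\tau)]\,\E[m_1^2;\,m_1>b].
\]
Now use \eqref{wald}, combine the finitely many queues, and take $b$ large.
\end{proof}

\subsection{Overruns are rare}

A long gap in the non-dominant arrivals gives the workload a chance to grow beyond the level at which overruns can occur. We show that the mean time it takes to come back tends to infinity.

\begin{lemma}\label{rare}
Let $\mathcal O$ be the event that an overrun is in progress at some time in $[0,1]$. Then $\P(\mathcal O)\to0$.
\end{lemma}

\begin{proof}
Choose $K$ with $\P(\Delta(0)\leq K)>0$. Put $C=C_0+M+1$ and $Q(t)=\max_{0\leq s\leq t}S(s,t]$. For a positive integer $n$, to be fixed in Step 2, define
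\begin{align*}
H&=\{\Delta(0)\leq K,\ a_i(0)>n\text{ for all non-dominant flows }i\},\\
\tau&=\inf\{t\geq n:\ Q(t)\leq C\Delta^*(t)+1\}.
\end{align*}
Both depend on the input only. The residual times $a_i(0)$ of the non-dominant flows are independent of each other and of $\Delta(0)$, so $\P(H)>0$ by (A2).

\emph{Step 1: on $H$, no overrun is in progress at any time $t<\tau$ with $n\leq t\leq1/\eps$.}
Let $t$ be the first time in $[n,1/\eps]$ at which one is in progress. Every overrun that meets $[0,t)$ also meets $[0,n]$. There is at most one such overrun per group, since no non-dominant vehicle arrives in $(0,n]$. By \eqref{dev}, the free dominant work in any part of one of them, up to time $t$, is at most the length of that part plus $\Delta^*(t)$. Hence $F(s,t]\leq J(s,t]+M\Delta^*(t)$ for $0\leq s\leq t$. Now \eqref{Y} and Lemma~\ref{input}(ii) give
\[
S(s,t]\leq Y(t)-Y(s)+\eps t+M\Delta^*(t)\leq C\Delta^*(t)+1.
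\]
Thus $\tau\leq t$.

\emph{Step 2: if $n$ is large enough, then $\E_0[\tau]=\infty$ on $H$.}
Suppose that $\E_0[\tau]<\infty$. At a dominant arrival, $Q$ moves from $q\geq0$ to $(q+\xi_g)^+$, and
\[
\big((q+\xi_g)^+\big)^2\geq q^2+2q\xi_g+(\xi_g^+)^2.
\]
Fix a dominant flow $g$. Then $Q(t)^2-\E[(\xi_g^+)^2]N_g(t)$ is a submartingale. We may stop it at $\tau$, because $\sup_{t\leq\tau}Q(t)\leq2\sup_{t\leq\tau}|S(0,t]|$ is square integrable by Doob's inequality and \eqref{wald}. Put $\beta=\lambda_g\E[(\xi_g^+)^2]>0$. Using \eqref{wald}, the definition of $\tau$, and Lemma~\ref{input}(iii) with $\gamma=\beta/(4C^2)$, we find
\[
\beta\big(\E_0[\tau]-K\big)\leq\E_0[Q(\tau)^2]\leq2+2C^2\E_0[\Delta^*(\tau)^2]\leq2+2C^2K'+\tfrac12\beta\,\E_0[\tau].
\]
This bounds $\E_0[\tau]$ by a constant that does not depend on $n$. We fix $n$ larger than this constant, and obtain a contradiction with $\tau\geq n$.

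\emph{Step 3: conclusion.}
Let $\ell(t)$ be the time elapsed at $t$ since an overrun was last in progress. For a positive integer $k$, let $H_k=H\cap\{\ell(0)\leq k\}$. If $H_k$ occurs, $n\leq l\leq1/\eps$ and $\tau>l$, then $l-n\leq\ell(l)\leq l+k$ by Step 1. Sum over the integers $l$ and use the stationarity of $\ell$:
\[
\sum_{n\leq l\leq1/\eps}\P(H_k,\ \tau>l)\leq\sum_l\P\big(l-n\leq\ell(0)\leq l+k\big)\leq n+k+1.
\]
Since the system does not anticipate the input, the left-hand side is $\E[\Psi_\eps;H_k]$, where $\Psi_\eps=\sum_{n\leq l\leq1/\eps}\P_0(\tau>l)$. This is a function of the input that increases to infinity on $H$, by Step 2. For every $b>0$ we have
\[
\P(H_k)\leq\frac{n+k+1}{b}+\P(H,\ \Psi_\eps<b),
\]
and therefore $\P(H_k)\to0$.

If $\mathcal O$ occurs and the event $H$, shifted to an integer time $k\geq1$, occurs too, then so does the shifted event $H_k$. Hence, for every $m$,
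\[
\P(\mathcal O)\leq\sum_{k=1}^m\P(H_k)+\P(H\text{ occurs at none of the times }1,\dots,m).
\]
The last probability does not depend on $\eps$. It tends to zero as $m\to\infty$, by (F3) and $\P(H)>0$.
\end{proof}

By Lemma~\ref{input}(i) and (ii), each of the two random variables whose means appear in Lemma~\ref{overrun} is bounded by a fixed integrable function of the input. Both vanish outside $\mathcal O$. Since the law of the input does not depend on $\eps$, Lemma~\ref{rare} shows that their means tend to zero. This proves Lemma~\ref{overrun}.\hfill$\square$

\end{document}
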